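# A short proof of the error guarantees for testing on tree structures

Claude

*Autonomous unpublished manuscript*

**The treeSeg procedure of Behr, Ansari, Munk, and Holmes looks for clades of a given tree on which a binary response changes its distribution. Its main guarantee is that it reports too many clades with asymptotic probability at most $\alpha$, reports too few with exponentially small probability, and therefore yields a confidence set. The existing argument rests on a strong Gaussian approximation. Here, we replace it by one martingale inequality and Donsker's theorem. The proof includes intervals of every length. It is uniform over success probabilities that equal 0 or 1 or satisfy $np_i(1-p_i)\to\infty$. We show that some such condition is necessary for uniform coverage. Without it, we prove the false positive bound for all sufficiently small $\alpha$ and leave larger $\alpha$ open.**

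multiscale testing | tree structures | likelihood ratio martingales | change-point detection

Samples in genomics often sit at the leaves of a tree, and one wants to know which clades differ in a measured response. Behr et al. (1) answer this question by running a likelihood ratio (LR) test on every interval of leaves where a candidate signal is constant. They then select an accepted candidate with the fewest active nodes. All of their confidence statements depend on one calibration property: asymptotically, the true signal is accepted with probability at least $1-\alpha$.

Ref. 1 takes this property from Frick, Munk, and Sieling (2). That proof fixes the signal, keeps only intervals much longer than $\log^3 n$, and couples the observations to Gaussian ones by strong approximation. The limit is the Brownian functional of Dümbgen and Spokoiny (3). A later proof (4) couples maxima instead and keeps intervals much longer than $\log^{12}n$. Rivera and Walther (5) obtained stochastic boundedness of a related statistic by a union bound over a sparse family of intervals, but used strong approximation for the dense family. Köhne and Mies (6) use weak convergence on all scales, for a statistic with a different penalty.

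Here, we prove the calibration property directly and deduce Theorems 1 to 3 and the Corollary of ref. 1, in the form specified below. Several ingredients are borrowed. Using a single LR martingale for a narrow range of sample sizes is the peeling argument of Garivier and Cappé (7). Dümbgen and Wellner (8) combined such bounds with Donsker's theorem for the empirical distribution function, and theirs is the closest proof in structure. The way the penalty absorbs polynomial factors is as in ref. 5. Splitting an interval into independent left and right parts is a standard device for scan statistics.

> **Significance**
>
> Multiscale tests are easy to state, but their calibration for non-Gaussian data has relied on deep coupling theorems. For binary responses, classical tools suffice. The resulting proof can be checked in full on a few pages, and it also identifies the signals for which the Brownian calibration breaks down.

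## Results

**Calibration.** Every interval of length at least $a$ contains one of at most $n/a$ fixed leaves. Seen from such a leaf, a likelihood ratio is the product of two independent martingales, one running left and one running right. This controls all intervals through that leaf at once (Lemma 1). Summing over lengths shows that intervals shorter than $\varepsilon n$ rarely reject, whatever $n$ and the signal are (Lemma 2). Donsker's theorem handles the longer intervals, which gives the false positive bound (Theorem 1).

**Power and Coverage.** A candidate with too few active nodes must give the same value to two long intervals whose true probabilities differ. Lemma 1 shows that its acceptance is exponentially unlikely (Theorem 2). The confidence statements follow (Theorem 3 and Corollary).

**Scope.** Theorems 2 and 3 and the Corollary of ref. 1 are obtained in full, the last two in a stronger, uniform form. Theorem 1 is obtained at every level $\alpha$, for all signals covered by the limit theorem of ref. 2 and uniformly over a much larger class.

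As printed, however, Eq. 5 and Theorem 1 of ref. 1 take a supremum that also includes probabilities such as $p_i=c/n$. The limit theorem of ref. 2 does not cover these signals, and we show that Eq. 5 is false for them (Proposition 1). A different argument recovers the printed Theorem 1 for all sufficiently small $\alpha$ (Proposition 2). **We do not settle the printed Theorem 1 for larger $\alpha$ when some $np_i(1-p_i)$ stays positive and bounded.** The separate localization result, Theorem 4 of ref. 1, is not treated.

## Discussion

The earlier proofs first replace the LR statistic by a standardized sum and then control its small scales. The replacement must therefore be accurate on an unbounded number of scales, which calls for a coupling and a minimal interval length. We control the small scales first, while the statistic is still a likelihood ratio. A Gaussian approximation is then needed only for intervals containing a fixed fraction of the leaves, and no rate is required.

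The resulting proof (*SI Appendix*, sections A to C) uses no coupling, no chaining, and no theorem about the Dümbgen–Spokoiny functional. Section D concerns only the sparse signals described above and plays no part in that proof.

## Methods

**Model Assumptions.** A rooted tree, which may vary with $n$, has leaves $1,\dots,n$. They are numbered so that the set $\mathrm{Off}(v)$ of leaves below any node $v$ is an interval. The observations $Y_i\sim\mathrm{Bern}(p_i)$ are independent. The model $\mathcal S$ consists of the vectors

$$p=p_0+\sum_{j=1}^k c_j\mathbb 1_{\mathrm{Off}(v_j)}\in[0,1]^n,$$

each carrying its set $V(p)=\{v_1,\dots,v_k\}$ of $k(p)=k$ active nodes. By the identifiability convention of ref. 1, $p$ takes exactly $k(p)+1$ values. It has at most $2k(p)$ jumps.

The class $\mathcal S_\lambda$ requires every maximal constant segment to have length at least $n\lambda$. The class $\mathcal S_{\lambda,\delta}$ requires in addition that distinct values differ by more than $\delta$. For any positive sequence $b_n\to\infty$, however slow, let

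$$\mathcal R_n=\{p\in[0,1]^n:\text{ for each } i,\ \ p_i\in\{0,1\}\ \text{ or }\ np_i(1-p_i)\ge b_n\}.$$

**Multiscale Segmentation.** For an interval $I$ on which $p$ has the constant value $p_I$, let $\bar Y_I$ be the sample mean and

$$Z_I=\sqrt{2|I|\,K(\bar Y_I,p_I)},\qquad K(y,r)=y\log\frac yr+(1-y)\log\frac{1-y}{1-r},$$

with the usual conventions at 0 and 1. Put $\mathrm{pen}(h)=\sqrt{2\log(e/h)}$. For a standard Brownian motion $B$, define

$$T_n(p,Y)=\max_{I:\ p|_I\text{ constant}}\big(Z_I-\mathrm{pen}(|I|/n)\big),\qquad M=\sup_{0\le s<t\le1}\Big(\frac{|B(t)-B(s)|}{\sqrt{t-s}}-\mathrm{pen}(t-s)\Big).\quad[1]$$

The displays in ref. 1 omit the division by $n$ and the absolute value. We restore both from ref. 2, where these definitions originate.

We say that $I$ *rejects* if $p$ is constant on $I$ and $Z_I>q+\mathrm{pen}(|I|/n)$. As in ref. 1, the threshold $q=q_{1-\alpha}$ is defined by $\mathbf P(M>q)=\alpha$, and

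$$\hat k=\min\{k(\tilde p):\tilde p\in\mathcal S,\ T_n(\tilde p,Y)\le q\},\qquad \mathcal H=\{\tilde p\in\mathcal S:k(\tilde p)=\hat k,\ T_n(\tilde p,Y)\le q\}.$$

The first result controls false positives and needs no minimal segment length.

**Theorem 1.** *For every $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}\sup_{p\in\mathcal S\cap\mathcal R_n}\mathbf P(\hat k>k(p))\ \le\ \limsup_{n\to\infty}\sup_{p\in\mathcal R_n}\mathbf P(T_n(p,Y)>q_{1-\alpha})\ \le\ \alpha.$$

**Theorem 2.** *Let $\alpha,\delta\in(0,1)$, $\lambda\in(0,1]$, and $w=q_{1-\alpha}+\mathrm{pen}(\lambda^2/2)$. For every $n$,*

$$\sup_{p\in\mathcal S_{\lambda,\delta}}\mathbf P(\hat k<k(p))\le 8\lambda^{-2}e^{w^2/4}\,e^{-n\lambda^2\delta^2/32}.$$

**Theorem 3.** *For the same $\alpha,\lambda,\delta$,*

$$\liminf_{n\to\infty}\ \inf_{p\in\mathcal S_{\lambda,\delta}\cap\mathcal R_n}\mathbf P(p\in\mathcal H)\ge1-\alpha.$$

**Corollary.** *The same bound holds for the event $V(p)\subset\bigcup_{\tilde p\in\mathcal H}V(\tilde p)$.*

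Ref. 1 prints the last two statements with a supremum over $\mathcal S_{\lambda,\delta}$, and those versions follow at once. The next result shows that $\mathcal R_n$ cannot be dropped from Theorem 3 or from the second inequality of Theorem 1. Note that constant vectors belong to every $\mathcal S_{\lambda,\delta}$.

**Proposition 1.** *For each $A>1$ and all sufficiently small $\alpha$, there is $c>0$ such that $p\equiv c/n$ satisfies*

$$\liminf_{n\to\infty}\mathbf P(T_n(p,Y)>q_{1-\alpha})\ge A\alpha.$$

A rejected true signal need not produce a false positive, because a nearby candidate may be accepted.

**Proposition 2.** *For each $\lambda\in(0,1]$, there is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and $n\ge100$,*

$$\sup_{p\in\mathcal S_\lambda}\mathbf P(\hat k>k(p))\le\alpha.$$

## SI Appendix

Theorems 1 to 3 use two classical results.

- *Ville's inequality* (9). A nonnegative martingale started at 1 (with continuous paths, if time is continuous) has supremum at least $e^x$ with probability at most $e^{-x}$.
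- *Donsker's theorem for arrays* (10). For each $n$, let $\xi_1,\dots,\xi_n$ be independent with mean 0 and variance 1, and let all $|\xi_i|/\sqrt n$ be bounded by a constant tending to 0. Then the linear interpolation of $W_n(j/n)=n^{-1/2}\sum_{i\le j}\xi_i$ converges in law to $B$ in $C[0,1]$.

We write $\Psi$ for the standard normal upper tail. For $0<r<1$, Taylor's formula gives

$$2K(y,r)=\frac{(y-r)^2}{t(1-t)}\quad\text{for some } t \text{ between } y\text{ and }r.\quad[2]$$

In particular, $K(y,r)\ge2(y-r)^2$, which also holds for $r\in\{0,1\}$.

### A. Short Intervals

Both lemmas in this section hold for every $n$ and every $p\in[0,1]^n$.

**Lemma 1.** *Let $a,x>0$. The probability that some interval $I$ on which $p$ is constant has $|I|\ge a$ and $K(\bar Y_I,p_I)>x/a$ is at most $2(n/a)(1+x)e^{-x}$.*

*Proof.* Such an interval contains a multiple $g$ of $\lceil a\rceil$, and there are at most $n/a$ of these. Fix $g$ and put $r=p_g$. We may assume $0<r<1$, since otherwise $\bar Y_I=r$ almost surely. By symmetry, it suffices to prove the bound $(1+x)e^{-x}$ for intervals $I\ni g$ with $\bar Y_I>r$.

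Choose $s\in(r,1)$ with $K(s,r)=x/a$. If there is no such $s$, no interval qualifies. Put

$$L_i=Y_i\log\frac sr+(1-Y_i)\log\frac{1-s}{1-r}.$$

A qualifying interval has $\bar Y_I>s$, and so $\sum_{i\in I}L_i>|I|K(s,r)\ge x$.

Within the constant segment containing $g$, let $U$ be the largest partial sum of $L_g,L_{g-1},\dots$, and let $U'$ be the largest partial sum of $L_{g+1},L_{g+2},\dots$. Empty sums are allowed. A qualifying interval forces $U+U'>x$.

Since $\mathbf Ee^{L_i}=1$ on this segment, Ville's inequality shows that $U$ and $U'$ are each stochastically dominated by a standard exponential variable. They are independent, so $\mathbf P(U+U'>x)\le(1+x)e^{-x}$. ∎

**Lemma 2.** *Let $q>0$, $\varepsilon\in(0,1]$, and $v_\ell=\mathrm{pen}(\varepsilon e^{-\ell})$. Then*

$$\mathbf P(\text{some } I \text{ with } |I|\le\varepsilon n\text{ rejects})\le\beta(q,\varepsilon):=e\sum_{\ell\ge0}(q+v_\ell)^4e^{-qv_\ell-q^2/2}.\quad[3]$$

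*Moreover, $\beta(q,e^{-m})\to0$ as the integer $m\to\infty$.*

*Proof.* Fix $\ell$, and put $h=\varepsilon e^{-\ell}$ and $x=(q+v_\ell)^2/2>1$. The range of lengths $[nh/e,\,nh]$ is covered by $\lceil x\rceil\le2x$ ranges $[a,ae^{1/x}]$ with $a\ge nh/e$. A rejecting interval with $|I|\le nh$ and length in such a range satisfies

$$K(\bar Y_I,p_I)>\frac{x}{|I|}\ge\frac{xe^{-1/x}}a\ge\frac{x-1}a.$$

By Lemma 1, these ranges together contribute at most

$$2x\cdot\frac{2e}{h}\cdot xe^{1-x}=e\,(q+v_\ell)^4e^{-qv_\ell-q^2/2},$$

where we used $e/h=e^{v_\ell^2/2}$. Summing over $\ell$ gives Eq. **3**.

For $\varepsilon=e^{-m}$, we have $v_\ell=\sqrt{2(1+m+\ell)}$. Hence $\beta(q,e^{-m})$ is the tail of a convergent series. ∎

### B. The Threshold

For $0<\varepsilon<1$ and $f\in C[0,1]$, let

$$M_\varepsilon(f)=\max_{t-s\ge\varepsilon}\Big(\frac{|f(t)-f(s)|}{\sqrt{t-s}}-\mathrm{pen}(t-s)\Big).$$

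This functional is continuous in the supremum norm, and $M_\varepsilon(B)\le M$. It is known that $M$ has a continuous distribution on $[0,\infty)$ (see ref. 2, section 2.2). We need less and prove it directly.

**Lemma 3.** *$M_\varepsilon(B)$ has no atoms, and $M>0$ almost surely. In particular, $q_{1-\alpha}>0$.*

*Proof.* Write $B(t)=B^\circ(t)+tG$, where the standard normal variable $G$ is independent of the bridge $B^\circ$. Given $B^\circ$, the two signs in the absolute value express $M_\varepsilon(B)$ as the maximum of a strictly increasing and a strictly decreasing function of $G$. It therefore takes each value for at most two values of $G$.

For the second claim, cut $[0,1]$ into $m$ equal blocks. Put $h=1/(2m)$, $v=\mathrm{pen}(h)$, and $J=\lceil v^{3/2}\rceil$. Each block contains $J$ windows of length $h$ whose starting points are spaced $h/J$ apart. Their normalized increments are standard normal, with correlations at most $1-1/J$. The Gaussian tail bound for a sum shows that any two both exceed $v$ with probability at most $e^{-v^2/(2-1/J)}\le e^{-v^2/2-v^2/(4J)}$.

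By Bonferroni's inequality, for large $m$ at least one of them exceeds $v$ with probability

$$\pi_m\ge e^{-v^2/2}\Big(\frac J{3v}-J^2e^{-v^2/(4J)}\Big).$$

The bracket tends to infinity, and $e^{-v^2/2}=1/(2em)$. The blocks are independent, so $\mathbf P(M\le0)\le e^{-m\pi_m}\to0$. ∎

### C. Proofs of Theorems 1 to 3

*Proof of Theorem 1.* The first inequality holds because $T_n(p,Y)\le q$ implies $\hat k\le k(p)$.

For the second, take any sequence $p=p^{(n)}\in\mathcal R_n$. Set $\xi_i=(Y_i-p_i)/\sqrt{p_i(1-p_i)}$, using independent random signs instead where $p_i\in\{0,1\}$. Then $|\xi_i|/\sqrt n\le\min(b_n,n)^{-1/2}$. Thus $W_n$ converges in law to $B$, and $\|W_n\|_\infty=O_{\mathbf P}(1)$.

Fix $\varepsilon\in(0,1)$. Let $I=\{i+1,\dots,j\}$ have length greater than $\varepsilon n$, with $p$ constant on $I$, and put $\Delta_I=W_n(j/n)-W_n(i/n)$. If $\sigma^2=p_I(1-p_I)>0$, then

$$|\bar Y_I-p_I|=\frac{\sigma\sqrt n\,|\Delta_I|}{|I|}\le\eta_n\sigma^2,\qquad\eta_n:=\frac{2\|W_n\|_\infty}{\varepsilon\sqrt{b_n}}=o_{\mathbf P}(1).$$

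Hence $t(1-t)\ge(1-\eta_n)\sigma^2$ in Eq. **2**. On the event $\eta_n<1$, this gives

$$Z_I\le(1-\eta_n)^{-1/2}\frac{|\Delta_I|}{\sqrt{|I|/n}}.$$

The same bound holds when $\sigma=0$, since then $Z_I=0$ almost surely. The last fraction is at most $2\|W_n\|_\infty/\sqrt\varepsilon$. So, simultaneously for all these intervals,

$$Z_I-\mathrm{pen}(|I|/n)\le M_\varepsilon(W_n)+o_{\mathbf P}(1).$$

The right side converges in law to $M_\varepsilon(B)$. By Lemmas 2 and 3,

$$\limsup_{n\to\infty}\mathbf P(T_n(p,Y)>q)\le\mathbf P(M_\varepsilon(B)>q)+\beta(q,\varepsilon)\le\alpha+\beta(q,\varepsilon).$$

Let $\varepsilon=e^{-m}\to0$. Since the sequence $p^{(n)}$ was arbitrary, the bound is uniform. ∎

*Proof of Theorem 2.* As in ref. 2, we compare two intervals that receive the same fitted value. We may assume $k=k(p)\ge1$. We may also assume $n\ge8w^2/(\lambda\delta)^2$, since otherwise the stated bound exceeds 1. Note that $k+1\le1/\lambda$, and put $a=n\lambda^2/2$.

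If $\hat k<k$, some $\tilde p$ with $T_n(\tilde p,Y)\le q$ has at most $k$ values and at most $2k-2$ jumps. Choose $k+1$ segments of $p$ with distinct values. Each contains an interval of length at least $n\lambda/(2k-1)\ge a$ on which $\tilde p$ is constant. On two of these intervals, $I$ and $I'$, the vector $\tilde p$ has the same value.

Since $\tilde p$ is accepted and $K(y,r)\ge2(y-r)^2$, both $\bar Y_I$ and $\bar Y_{I'}$ lie within $w/(2\sqrt a)\le\delta/4$ of that value. But $|p_I-p_{I'}|>\delta$. So one of the two intervals, say $I$, has $|\bar Y_I-p_I|>\delta/4$, and hence $K(\bar Y_I,p_I)>\delta^2/8$.

Lemma 1 with $x=n\lambda^2\delta^2/16$ bounds the probability that such an interval exists by $4\lambda^{-2}(1+x)e^{-x}\le8\lambda^{-2}e^{-x/2}$. ∎

*Proof of Theorem 3 and Corollary.* If $p\notin\mathcal H$, then $T_n(p,Y)>q$ or $\hat k<k(p)$. Apply Theorems 1 and 2. The event in the Corollary contains $\{p\in\mathcal H\}$. ∎

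### D. Sparse Signals

Put $u=q+\sqrt2$. The interval $[0,1]$ in Eq. **1** gives $\alpha\ge2\Psi(u)$, so $u\to\infty$ as $\alpha\to0$. For $q\ge1$, we have $(q+v_\ell)^4\le q^4(1+v_\ell)^4$ and $e^{-q(v_\ell-v_0)}\le e^{-(v_\ell-v_0)}$. Therefore

$$\beta(q,\varepsilon)\le C_\varepsilon\,q^4e^{-(q+\mathrm{pen}(\varepsilon))^2/2},\quad[4]$$

where $C_\varepsilon$ depends only on $\varepsilon$.

*Proof of Proposition 1.* We first show that, for an absolute constant $C$ and large $u$,

$$\alpha=\mathbf P(M>q)\le Cue^{-u^2/2}.\quad[5]$$

The proofs of Lemmas 1 and 2 apply to $B$ with the following substitutions. Take $n=1$ and real intervals, let $g$ run over the positive multiples of $a$, and replace $K$ by $\frac12(B(I)/|I|)^2$, where $B(I)$ is the increment over $I$. Use the martingales $\exp(sB(t)-s^2t/2)$ with $s=\pm\sqrt{2x/a}$. By Eq. **4**, intervals of length at most $1/2$ then contribute $o(e^{-u^2/2})$.

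For longer intervals, let $m=\lceil u^2\rceil$ and group the pairs $(s,t)$ by $i=\lfloor ms\rfloor$ and $j=\lfloor m(1-t)\rfloor$. Let $G$ be the normalized increment over $[(i+1)/m,\,1-(j+1)/m]$. Throughout the group,

$$\frac{|B(t)-B(s)|}{\sqrt{t-s}}\le|G|+\frac Ru,\qquad\mathrm{pen}(t-s)\ge\sqrt2+\frac{i+j}{2m}.$$

Here $R$ accounts for the two end pieces. It is independent of $G$ and is distributed as $\sqrt2$ times a sum of two independent copies of $\|B\|_\infty$, so $\mathbf Ee^{2R}<\infty$.

By log-concavity, $\Psi(u+y)\le\Psi(u)e^{-\kappa y}$ for all real $y$, where $\kappa=-\Psi'(u)/\Psi(u)\in[u,2u]$. The group therefore contributes at most $2\Psi(u)e^{-u(i+j)/(2m)}\mathbf Ee^{2R}$. The sum over $i,j\ge0$ is $O(u^2\Psi(u))$, which proves Eq. **5**.

Now fix an integer $J$ and let $u$ be large. Put $x=u^2/2+4$ and $c=x/(1-2/u)$. For $1\le j\le J$, define $h_j>j/c$ by

$$ch_j-j-j\log(ch_j/j)=x.$$

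Then $x\le ch_j\le x+O(\log u)$, so $1-2/u\le h_j<1-1/u$.

Let $p\equiv c/n$, and let $D$ be the set of leaves in $(n/u,\,n(1-2/u)]$. For $1\le i\le n/u$, let $E_{ij}$ be the event that $Y_i=1$ and that $I=\{i+1,\dots,i+\lceil nh_j\rceil\}$ contains exactly $j$ successes, all in $D$. For large $n$, we have $D\subset I\subset\{1,\dots,n\}$. The events $E_{ij}$ are disjoint, because $i$ is the last success before $D$ and $j$ is the number of successes in $D$.

On $E_{ij}$, as $n\to\infty$,

$$Z_I\to\sqrt{2x}=\sqrt{u^2+8}>u+2/u\ge q+\mathrm{pen}(h_j).$$

Thus $I$ rejects for large $n$. Moreover,

$$\sum_i\mathbf P(E_{ij})\to\frac cu\,e^{-ch_j}\frac{(c(1-3/u))^j}{j!}\ \ge\ \frac u2\,e^{-x}\,\frac{j^je^{-j}}{j!}\,(1-3/u)^j\ \ge\ \frac{ue^{-u^2/2}}{4e^5\sqrt j},$$

using $h_j\le1$ and $j!\le e\,j^{j+1/2}e^{-j}$. Summing over $j\le J$ and applying Eq. **5** gives

$$\liminf_{n\to\infty}\mathbf P(T_n(p,Y)>q)\ge\frac{\sqrt J}{4e^5C}\,\alpha.$$

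Choose $J$ so that the factor is at least $A$. ∎

*Proof of Proposition 2.* Take $q\ge25$. Call an event *negligible* if its probability is $o(\Psi(u))$ as $q\to\infty$, uniformly in $n$ and $p$. Since $\alpha\ge2\Psi(u)$, it suffices to show that $\{\hat k>k(p)\}$ is negligible.

If $p\in\mathcal S_\lambda$ is not constant, all its segments have length at most $(1-\lambda)n$. Then $\{T_n(p,Y)>q\}$ is negligible by Eq. **4**, because $\mathrm{pen}(1-\lambda)>\sqrt2$. The constants 0 and 1 are never rejected. By symmetry, it remains to treat $p\equiv r_0\in(0,1/2]$.

For a constant candidate $r$, define

$$\zeta_I(r)=\mathrm{sign}(\bar Y_I-r)\sqrt{2|I|K(\bar Y_I,r)},\qquad T^\pm(r)=\max_I\big(\pm\zeta_I(r)-\mathrm{pen}(|I|/n)\big).$$

Thus $T_n=\max(T^+,T^-)$. Outside a negligible event, the following hold at $r_0$:

1. No interval of length at most $n/2$ rejects.
2. $\max(T^+,T^-)\le q+1$.
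3. $\min(T^+,T^-)\le q-24$.

Properties 1 and 2 follow from Eq. **4**. For property 3, we use Harris's inequality (11): under a product measure, an increasing and a decreasing event have joint probability at most the product of their probabilities. Since $T^+$ increases and $T^-$ decreases in $Y$, property 3 fails with probability at most $\beta(q-24,1)^2=O(q^8e^{-(u-24)^2})$, which is negligible.

We show that properties 1 to 3 force some constant to be accepted, so that $\hat k=0$. Put $\theta=\sqrt{nr}$, $\theta_0=\sqrt{nr_0}$, and $N=\sum_iY_i$. The function $\zeta_I$ is continuous in $\theta$. For $r\ne y:=\bar Y_I$,

$$d_I:=-\frac{\partial\zeta_I}{\partial\theta}=\frac{2\sqrt{|I|/n}\;|y-r|}{\sqrt r\,(1-r)\sqrt{2K(y,r)}}.$$

Eq. **2** and $\log z\le z-1$ give

$$\frac{(y-r)^2}{\max(y,r)}\le2K(y,r)\le\frac{2(y-r)^2}{r(1-r)}.\quad[6]$$

Consequently, for $0<r\le2/3$,

$$d_I\ge\sqrt{2|I|/n},\qquad d_I\le6\ \text{ if }y<r,\qquad d_I\le6\sqrt N/\theta\ \text{ if }y>r.$$

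If $r_0$ itself is not accepted, one of two cases occurs.

*Case $T^+(r_0)>q$.* Then $T^-(r_0)\le q-24$. Raise $\theta$ from $\theta_0$ to $\theta_0+1$, which keeps $r\le2/3$ because $n\ge100$. Every $\zeta_I$ decreases, and by at least 1 if $|I|>n/2$. Properties 1 and 2 then give $T^+\le q$. The negative part of each $\zeta_I$ grows by at most 6, so also $T^-\le q$.

*Case $T^-(r_0)>q$.* Then $T^+(r_0)\le q-24$. Some interval has $\zeta_I(r_0)<-u$, so Eq. **6** gives $u^2<2nr_0/(1-r_0)\le4\theta_0^2$. If $N>\theta_0^2$, Eq. **6** for the full interval gives

$$\sqrt N-\theta_0\le\frac{N-\theta_0^2}{\sqrt N}\le T^+(r_0)+\sqrt2\le u.$$

In either event, $\sqrt N\le3\theta_0\le4(\theta_0-1)$, since $\theta_0>u/2>4$.

Lower $\theta$ from $\theta_0$ to $\theta_0-1$. Every $\zeta_I$ increases, and by at least 1 if $|I|>n/2$, so $T^-\le q$. The positive part of each $\zeta_I$ grows by at most 24, so also $T^+\le q$. ∎

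---

1. M. Behr, M. A. Ansari, A. Munk, C. Holmes, Testing for dependence on tree structures. *Proc. Natl. Acad. Sci. U.S.A.* **117**, 9787–9792 (2020).
2. K. Frick, A. Munk, H. Sieling, Multiscale change point inference. *J. Roy. Stat. Soc. B* **76**, 495–580 (2014). arXiv:1301.7212.
3. L. Dümbgen, V. Spokoiny, Multiscale testing of qualitative hypotheses. *Ann. Stat.* **29**, 124–152 (2001).
4. C. König, A. Munk, F. Werner, Multidimensional multiscale scanning in exponential families: Limit theory and statistical consequences. arXiv:1802.07995 (2018).
5. C. Rivera, G. Walther, Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Stat.* **40**, 752–769 (2013).
6. J. Köhne, F. Mies, At the edge of Donsker's theorem: Asymptotics of multiscale scan statistics. arXiv:2506.05112 (2025).
7. A. Garivier, O. Cappé, The KL-UCB algorithm for bounded stochastic bandits and beyond. arXiv:1102.2490 (2011).
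8. L. Dümbgen, J. A. Wellner, Confidence bands for distribution functions: A new look at the law of the iterated logarithm. arXiv:1402.2918 (2014).
9. J. Ville, *Étude critique de la notion de collectif* (Gauthier-Villars, Paris, 1939).
10. Yu. V. Prokhorov, Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.* **1**, 157–214 (1956).
11. T. E. Harris, A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56**, 13–20 (1960).
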